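# Fitting Lines and Hyper-planes to Convex Shapes via Near-Optimal Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fitting of $k$ weighted $j$-dimensional flats (centers, lines, and so on up to hyper-planes) to a convex shape in $\mathbb R^d$. The loss is the integral of a function of the smallest weighted distance. We prove that a uniform sample of $\tilde O((j+1)k^{r+1}/\varepsilon^2)$ points, a number independent of $d$, preserves the loss of every choice of flats up to a factor of $1\pm\varepsilon$. One sample serves all $r$-log-Lipschitz functions, where $1\le r\le2$.

For weighted hyper-planes and the $r$-th power of the distance, this size is optimal up to logarithmic factors on *every* convex body, among all point sets with non-negative weights. The lower bound assumes that $k$, $1/\varepsilon$ and $d/\ln(k/\varepsilon)$ exceed a universal constant.

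Finally, for unweighted flats and one shape given by samples, PCA followed by $k$-means is a polynomial-time constant-factor approximation for all $j$, $k$ and $d$.

## 1 Introduction

This paper determines how many points are needed to replace a continuous convex shape in projective clustering.

### 1.1 Convex shapes

Anonymous (2024) treats the motion vectors of a video as segments and clusters them under an integral loss; see also Denisov et al. (2026). For $k$ weighted centers, that work replaces a segment by $O(k^{r+2}/\varepsilon)$ points. For a convex shape it draws more than $(20k)^{d(r+1)}$ samples. It then compresses them via Feldman & Schulman (2012) to a size that contains a factor of $(k+1)^{O(k)}$. It also suggests an extension to hyper-planes, but states no theorem for them.

### 1.2 Lines and hyper-planes

On finite point sets, flats are much harder than centers. Small coresets fail to exist already for covering by two planes in $\mathbb R^3$ (Har-Peled, 2004). Deciding whether $k$ lines cover a planar point set is NP-hard (Megiddo & Tamir, 1982), so no finite approximation factor is achievable in polynomial time unless P = NP. We show that both obstacles disappear on a convex shape.

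### 1.3 Our approach

**Definition 1.1.** A *shape* is a log-concave probability measure $\mu$ on $\mathbb R^d$, possibly supported on a proper affine subspace. Examples are the uniform measures on segments and on convex bodies. A *$j$-flat* is an affine subspace of dimension $j$.

**Problem 1 (Flat fitting).** Given a shape $\mu$, find a small weighted point set that approximates
$$\int \varphi\Big(\min_{i\le k} w_i\operatorname{dist}(x,F_i)\Big)\,d\mu(x)$$
for all $j$-flats $F_1,\dots,F_k$ and all weights $w_i\ge0$. The function $\varphi$ may be the identity, the square, or an M-estimator.

For the upper bound, we describe the distances from $N$ sample points to a flat, up to a factor of $1\pm\eta$, by a list of $\tilde O((j+1)/\eta^2)$ of those points. This removes the dimension.

For the lower bound, we spend a quarter of the hyper-planes to concentrate the loss on a slab of measure about $k^{-r}$. We then add hyper-planes one at a time. A Fourier argument, which uses the non-negativity of the coreset weights, shows that each of them can push the error in the same direction.

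### 1.4 Coresets

**Coresets for one flat.** For $k=1$, arbitrary point sets have dimension-free coresets. Lin et al. (2026) obtain size $\tilde O(j/\varepsilon^2)$ for linear subspaces and powers $1\le r<2$.

**Coresets for several flats.** The known constructions for general $j$ and $k$ restrict the input, for example to a bounded integer grid, and their sizes are at least exponential in $k$ (Varadarajan & Xiao, 2012; Tukan et al., 2022).

**Coresets for convex shapes.** Some polynomial bound in $k$ and $d$ can be derived by combining Carbery & Wright (2001) with the framework of Feldman & Langberg (2011). Our contribution is to remove $d$, to find the exponents of $j$, $k$ and $\varepsilon$, and to give a lower bound that holds for each body separately.

## 2 Theoretical results

### 2.1 Notation and definitions

**Notations.** Throughout, $r\in[1,2]$ and $\varepsilon,\delta\in(0,1/10]$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q$ norm of a random variable, and $t_+:=\max(t,0)$. The notation $\tilde O$ hides powers of the logarithm of its argument.

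**Definition 2.1.** A non-decreasing $\varphi:[0,\infty)\to[0,\infty)$ is *$r$-log-Lipschitz* if $\varphi(at)\le a^r\varphi(t)$ for all $a\ge1$ and $t\ge0$.

The Huber, Cauchy and Tukey losses satisfy this with $r=2$.

**Definition 2.2 (Query).** For $0\le j<d$, a *$j$-piece* is a function $x\mapsto w\operatorname{dist}(x,F)$, where $w\ge0$ and $F$ is a flat of dimension at most $j$. A *$d$-piece* is any function $x\mapsto\|Ax-b\|$, where $A$ is a matrix with $d$ columns. A *$(j,k)$-query* is a minimum of at most $k$ $j$-pieces.

Every $j$-piece is a $d$-piece. So are Mahalanobis distances and residuals of affine motion models.

**Definition 2.3 (Coreset).** A finite set $S\subset\mathbb R^d$ with weights $u_p\ge0$ is an *$\varepsilon$-coreset* of a finite measure $\mu$, for $\varphi$ and a family of queries, if every query $g$ in the family satisfies
$$\Big|\sum_{p\in S}u_p\varphi(g(p))-\int\varphi(g)\,d\mu\Big|\le\varepsilon\int\varphi(g)\,d\mu .$$
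The integral is the *loss* of $g$.

### 2.2 Algorithms

Both algorithms access $\mu$ only through independent samples. For a convex body given by a membership oracle and inner and outer balls, sufficiently accurate samples can be drawn in polynomial time (Lovász & Vempala, 2007).

> **Algorithm 1:** SHAPE-CORESET$(\mu,j,k,r,\varepsilon,\delta)$
>
> 1. Set $N:=\big\lceil C\,(j+1)k^{r+1}\varepsilon^{-2}\ln^6\frac{(j+1)k}{\varepsilon\delta}\big\rceil$.
> 2. Return $N$ independent samples from $\mu$, each with weight $1/N$.

The next theorem is proved in Appendix D.

**Theorem 2.4.** *Let $\mu$ be a shape in $\mathbb R^d$, let $0\le j\le d$ and let $k\ge1$. With probability at least $1-\delta$, the output of Algorithm 1 is an $\varepsilon$-coreset of $\mu$ for all $(j,k)$-queries and all $r$-log-Lipschitz functions simultaneously.*

**Overview of Algorithm 2.** We next minimize the loss. Here all flats have weight 1, since free weights could be set to zero. The algorithm uses only flats parallel to the principal subspace.

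> **Algorithm 2:** FIT-FLATS$(\mu,j,k,\delta)$
>
> 1. Let $S:=$ SHAPE-CORESET$(\mu,d,k,2,1/10,\delta)$.
> 2. Let $W$ be the span of the top $j$ eigenvectors of the covariance matrix of $S$.
> 3. Project $S$ onto $W^\perp$. Compute centers $c_1,\dots,c_k$ for the projection by a constant-factor $k$-means algorithm, such as that of Jain & Vazirani (2001).
> 4. Return the flats $c_1+W,\dots,c_k+W$.

For a vector $\lambda$ with non-negative entries, define
$$\rho_k(\lambda)^2:=\min\Big\{\sum_i\lambda_i/t_i^2\ :\ t_i\ge1\text{ real},\ \prod_it_i\le k\Big\}.$$
The next theorem is proved in Appendix F.

**Theorem 2.5.** *Let $\mu$ be a shape with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $0\le j<d$, $k\ge1$ and $\rho:=\rho_k(\lambda_{j+1},\dots,\lambda_d)$.*

*(i) For every $2$-log-Lipschitz $\varphi$, any $k$ unweighted $j$-flats have loss at least $c\,\varphi(\rho)$.*

*(ii) With probability at least $1-\delta$, the output of Algorithm 2 has loss at most $C\varphi(\rho)$ for all such $\varphi$.*

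*(iii) Algorithm 2 uses $\mathrm{poly}(k,d,\ln(1/\delta))$ samples and arithmetic operations, and one eigendecomposition.*

### 2.3 Lower bounds

In the following theorem, the coreset may be tailored to the shape and its points may lie anywhere. Both statements below are proved in Appendix E.

**Theorem 2.6.** *Let $\mu$ be any full-dimensional shape in $\mathbb R^d$. Let $k\ge C$, $\varepsilon\le c$ and $\Lambda:=\ln(k/\varepsilon)$. Let $(S,u)$ be an $\varepsilon$-coreset of $\mu$ for $\varphi(t)=t^r$ and all choices of $k$ weighted hyper-planes. Then:*

*(i) $|S|\ge c\,d\,k^{r+1}/\varepsilon$.*

*(ii) If $d\ge20\Lambda$, then $\displaystyle|S|\ge c\,\frac{d\,k^{r+1}}{\varepsilon^2\Lambda^{3/2}}$.*

Claim (ii) matches Theorem 2.4 up to logarithmic factors. Claim (i) with $d=1$ shows that the exponent $r+1$ is necessary already for weighted centers on one segment.

**Corollary 2.7.** *Let $k\ge C$, $\varepsilon\le c$, $C\Lambda\le j<d$ and $\varphi(t)=t^r$. Consider $\varepsilon$-coresets of a sum of $n$ shapes, made of points of its support, for $k$ weighted or unweighted $j$-flats. In both cases the worst-case optimal size lies between*
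$$c\,\frac{n\,j\,k^{r+1}}{\varepsilon^2\Lambda^{3/2}}\qquad\text{and}\qquad C\,\frac{n\,j\,k^{r+1}}{\varepsilon^2}\ln^6\frac{jk}{\varepsilon}.$$

## 3 Discussion

We list the closest earlier results and the ideas that we borrow.

**Covariance estimation.** Adamczak et al. (2010) proved that $O_\varepsilon(d)$ samples from a convex body preserve every positive semi-definite quadratic form. With $j=d$, Theorem 2.4 extends this, up to logarithms, to minima of $k$ such forms. The size stays near-linear in $d$, although a query has about $kd^2$ parameters. We use their estimate to control the largest sample values.

**Matrix updates.** The potential in Lemma C.1 is the LogDet divergence, used with rank-one updates in kernel learning (Kulis et al., 2009). Zhang (2002) derives covering numbers from mistake bounds for linear classes.

**Lower bounds.** The lower bounds of Li et al. (2021) for one subspace use constructed inputs, whereas Theorem 2.6 applies to every convex body. Our use of positivity and high moments is in the tradition of the Cassels–Montgomery method (Montgomery, 1994) and of lower bounds for small-bias sets (Alon, 2009).

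**Many shapes.** The device that separates the shapes in Corollary 2.7 is in the spirit of Har-Peled (2004). It shows that the poly-logarithmic dependence on $n$ in Anonymous (2024) cannot extend to hyper-planes.

**Planks and quantization.** Theorem 2.5 says that parallel flats are optimal up to a universal constant. It is an approximate, integral relative of the plank theorem of Bang (1951) and of the cylinder coverings of Bezdek & Litvak (2009). The quantity $\rho_k^2$ is the Gaussian distortion-rate function (Cover & Thomas, 2006). Marsiglietti & Kostina (2017) give related rate-distortion bounds for log-concave sources.

# Appendix

## A Future work and conclusion

Under the assumptions of Theorem 2.6(ii), uniform sampling is optimal up to logarithmic factors on every convex body. We have not determined those factors, the optimal dependence on $\varepsilon$ in dimensions below $\ln(k/\varepsilon)$, or the optimal size for $r>2$. We also leave open whether $k$ lines can be fitted to a convex body within a factor of $1+\varepsilon$ in time polynomial in $k$.

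## B Known results

Affine images and independent sums of log-concave vectors are log-concave. A random vector is *isotropic* if it has mean zero and identity covariance.

**Fact B.1** (Borell, 1974; Carbery & Wright, 2001). If $Y$ is log-concave and $\sigma^2:=\mathbb E\|Y\|^2>0$, then for all $t>0$,
$$\Pr(\|Y\|\ge t\sigma)\le Ce^{-ct},\qquad \Pr(\|Y\|\le t\sigma)\le Ct .$$

**Fact B.2** (Klartag & Lehec, 2024, with Fradelizi, 1997). A log-concave $Y\in\mathbb R^m$ with invertible covariance $\Sigma$ has density at most $C^m/\sqrt{\det\Sigma}$. Hence every ball of radius $t$ has probability at most $(Ct/\sqrt m)^m/\sqrt{\det\Sigma}$.

**Fact B.3** (see Lovász & Vempala, 2007, Section 5). An isotropic log-concave density in dimension 1 or 2 is at most $Ce^{-c\|x\|}$ everywhere, and at least $c$ when $\|x\|\le c$.

**Fact B.4** (Adamczak et al., 2010, Theorem 3.6). Let $Y_1,\dots,Y_N\in\mathbb R^m$ be independent, isotropic and log-concave, with $N\le e^{\sqrt m}$. With probability at least $1-e^{-c\sqrt m}$, every unit vector $a$ and index set $J$ satisfy
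$$\sum_{i\in J}\langle a,Y_i\rangle^2\le C\big(m+|J|\ln^2(2N)\big).$$

**Fact B.5** (symmetrization, chaining and Bousquet's inequality; see Boucheron et al., 2013, Chapters 11–13). Let $\mathcal F$ be a separable class of functions with values in $[0,B]$ and means at most 2. Let $\mathbb E_N$ be the average over $N$ independent samples, and let $Z:=\sup_{f\in\mathcal F}|\mathbb E_Nf-\mathbb Ef|$. Let $\mathcal N(t)$ be the covering number of $\mathcal F$ in the empirical $L_2$ norm, and let $s$ bound that norm on $\mathcal F$. Then
$$\mathbb EZ\le C\,\mathbb E\inf_{0\le\alpha\le s}\Big(\alpha+\frac1{\sqrt N}\int_\alpha^s\sqrt{\ln (2\mathcal N(t))}\,dt\Big).$$
Moreover, $Z\le2\,\mathbb EZ+C\sqrt{Bt/N}+CBt/N$ with probability at least $1-e^{-t}$.

## C Covering the distances to one flat

For positive definite matrices $Q,M$ of the same order, let $\gamma_1,\gamma_2,\dots$ be the eigenvalues of $QM^{-1}$, and put
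$$\mathrm{Div}(Q,M):=\sum_l(\gamma_l-1-\ln\gamma_l)\ge0 .$$
We write $Q(z):=z^\top Qz$.

**Lemma C.1.** *Fix non-zero vectors $z_1,\dots,z_N$, a positive definite $M_0$, and numbers $K>0$ and $\eta\in(0,1]$. There is a family of at most $(2N+1)^{4K/\eta^2}$ positive definite matrices with the following property. For every $Q$ with $\mathrm{Div}(Q,M_0)\le K$, some member $M$ satisfies $|Q(z_i)/M(z_i)-1|\le\eta$ for all $i$.*

*Proof.* Start from $M=M_0$. While some ratio $\gamma:=Q(z_i)/M(z_i)$ has $|\gamma-1|>\eta$, put $s:=-\frac\eta2\operatorname{sign}(\gamma-1)$ and replace $M^{-1}$ by
$$M^{-1}+s\,z_iz_i^\top/M(z_i).$$
The new matrix is positive definite because $s>-1$. The trace of $QM^{-1}$ changes by $s\gamma$, and its determinant is multiplied by $1+s$. So the divergence changes by
$$s\gamma-\ln(1+s)\le s(\gamma-1)+s^2\le-\eta^2/4 .$$
There are thus at most $4K/\eta^2$ steps. The final matrix is determined by the sequence of indices and signs, and counting these sequences proves the lemma. □

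We now fix the setting of Theorem 2.4. Put $L:=\ln(N/\delta)$. By Line 1 of Algorithm 1,
$$N\ge C_0\,(j+1)k^{r+1}L^6/\varepsilon^2,\tag{1}$$
where $C_0$ can be taken larger than any other constant in Appendices C and D.

Assume that $\mu$ is centered, with diagonal covariance and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $\tau^2:=\sum_{l>j}\lambda_l$, and give each $x$ in the support the coordinates
$$y:=\big(1,\ x_1/\sqrt{\lambda_1},\dots,x_j/\sqrt{\lambda_j}\big),\qquad v:=(x_{j+1},\dots,x_d)/\tau .$$
We omit from $y$ the coordinates with $\lambda_l=0$, and we omit $v$ if $\tau=0$. Then $\mathbb E\,yy^\top=I$, $\mathbb E\,yv^\top=0$ and $\mathbb E\|v\|^2\le1$.

On the support, every $j$-piece has the form
$$g=\|Ay+\omega\,\Pi(0,v)\|,\qquad \|A\|_F\le\|g\|_2,\quad 0\le\omega\le\|g\|_2,\tag{2}$$
where $\Pi$ is an orthogonal projection whose kernel has dimension at most $j$. Indeed, for $g=w\operatorname{dist}(\cdot,F)$, let $\Pi$ project along $F$ and let $\omega:=w\tau$. The bound on $A$ holds because $y$ and $v$ are uncorrelated. The bound on $\omega$ holds because $\mathbb E\operatorname{dist}(x,F)^2\ge\tau^2$. For $j=d$ there is no $v$, and (2) is immediate.

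Let $\Omega$ be the part of the support where $\|y\|\le CL\sqrt{j+1}$ and $\|v\|\le CL$. By Fact B.1, $\mu(\Omega^c)\le e^{-3L}$. By (1), $\|(y,v)\|\le N$ on $\Omega$.

**Lemma C.2.** *Fix at most $N$ points of $\Omega$, and let $\eta\in[1/N,1]$. On these points, the functions $\ln\max(g,1/N)$, where $g$ is a $j$-piece with $\|g\|_2\le N^2$, have an $\eta$-net in the maximum norm of size $\exp(C(j+1)L^2/\eta^2)$.*

*Proof.* In (2), round $\omega$ up to a positive multiple of $N^{-4}$. This leaves at most $N^6$ values of $\omega$, and changes $g$ by at most $N^{-3}$ on $\Omega$. Define the quadratic forms
$$G:=\|Ay+\omega\Pi(0,v)\|^2,\qquad M_\omega:=N^4\|y\|^2+\omega^2\|v\|^2,\qquad Q:=(1-\theta)G+\theta M_\omega,$$
where $\theta:=N^{-12}$. We have $0\le G\le2M_\omega$ everywhere, and $M_\omega\le N^6$ on $\Omega$. Hence $|\sqrt Q-\sqrt G|\le N^{-3}$ on $\Omega$. Replacing $g$ by $\sqrt Q$ therefore changes $\ln\max(g,1/N)$ by at most $2N^{-2}\le\eta/2$.

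The forms $Q$ and $M_\omega$ agree on the subspace $\{y=0,\ (0,v)\perp\ker\Pi\}$, whose codimension is at most $2j+1$. By the Courant–Fischer theorem, at most $4j+2$ eigenvalues of $QM_\omega^{-1}$ differ from 1. All of them lie in $[\theta,2]$. Thus $\mathrm{Div}(Q,M_\omega)\le C(j+1)L$.

Apply Lemma C.1 with accuracy $\eta/2$ and $M_0=M_\omega$, once for each value of $\omega$. The vectors $(y,v)$ are non-zero because their first coordinate is 1. The functions $\ln\max(\sqrt M,1/N)$ form the required net. □

## D Analysis of Algorithm 1

Put $T:=C_1L$ and $B:=C_1k^rT^2$ for a large constant $C_1$. By (1), $T,B\le N$. Write $[t]:=\min(T,\max(t,1/N))$.

Let $\mathcal F$ consist of the functions $f=\mathbf 1_\Omega\,\psi([g])$ with $\mathbb Ef\le2$, where:

- $g$ is a $(j,k)$-query whose pieces have $L_2$ norm at most $N^2$;
- $\psi:[1/N,T]\to[N^{-4},B]$, and $t\mapsto\ln\psi(e^t)$ is 2-Lipschitz.

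**Lemma D.1.** *With probability at least $1-e^{-L}$, we have $Z:=\sup_{f\in\mathcal F}|\mathbb E_Nf-\mathbb Ef|\le\varepsilon/10$.*

*Proof.* Fix the sample and $\eta\in[1/N,1]$. The functions $\ln\psi(e^t)$ have an $\eta$-net of size $e^{CL/\eta}$. Combine this net with Lemma C.2 for each of the $k$ pieces. This splits $\mathcal F$ into $\exp(Ck(j+1)L^2/\eta^2)$ groups, such that two members of a group agree up to a factor of $e^{6\eta}$ at every sample point.

Every $f\in\mathcal F$ has $\mathbb E_Nf^2\le B(2+Z)=:s^2$. So each group has empirical $L_2$ diameter at most $C\eta s$. Fact B.5 with $\alpha=Cs/N$, followed by Jensen's inequality, gives
$$\mathbb EZ\le C\sqrt{\frac{Bk(j+1)L^4}{N}}\;\sqrt{2+\mathbb EZ}.$$
By (1), $\mathbb EZ\le\varepsilon/40$. The tail bound of Fact B.5 with $t=L$ completes the proof. □

**Lemma D.2.** *With probability at least $1-\delta/2$, all samples lie in $\Omega$, and every $j$-piece $g$ with $\|g\|_2=1$ satisfies*
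$$(\mathbb E_N+\mathbb E)\,g^2\mathbf 1_{g>T}\le C(j+L^2)/N .$$

*Proof.* Fact B.1 bounds the true expectation by $1/N$. All samples lie in $\Omega$ with probability at least $1-\delta/4$. On $\Omega$, (2) gives $g^2\le2\|Ay\|^2+T^2/4$, and hence
$$g^2\mathbf 1_{g>T}\le2\big(g^2-T^2/2\big)_+\le4\big(\|Ay\|^2-T^2/8\big)_+ .$$
Since $\|A\|_F\le1$, the form $\|Ay\|^2$ is a convex combination of forms $\langle a,y\rangle^2$ with $\|a\|\le1$. By convexity it suffices to treat these forms.

Remove the constant coordinate of $y$ and append $\lceil CL^2\rceil$ independent Gaussian coordinates. Fact B.4 then shows that, with probability at least $1-\delta/4$, all such $a$ and all sets $J$ of sample points satisfy
$$\sum_{x\in J}\langle a,y(x)\rangle^2\le C(j+L^2)+|J|\,T^2/8 .$$
Take $J$ to be the set of sample points where $\langle a,y\rangle^2>T^2/8$. □

**Proof of Theorem 2.4.** Assume the events of both lemmas. Fix $\varphi$ and a query $g=\min_ig_i$, and put $\sigma_i:=\|g_i\|_2$. The claim is trivial if some $\sigma_i=0$ or if $\varphi\equiv0$. Otherwise, rescale $g$ and $\varphi$ so that $\sigma_1=\min_i\sigma_i=1$ and $\varphi(1)=1$.

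Let $g':=\min_ig_i/\sigma_i\le g$. By Fact B.1, $\mu(g'\le t)\le Ckt$. Also $\varphi(g)\le\max(1,g_1^2)$. So the loss $\ell:=\mathbb E\varphi(g)$ satisfies
$$c\,k^{-r}\le\ell\le2 .$$

*Large values.* We have $0\le\varphi(g)-\varphi(\min(g,T))\le g_1^2\mathbf 1_{g_1>T}$. By Lemma D.2 and (1), truncating $g$ at $T$ changes the true and empirical losses by at most $\varepsilon\ell/5$ in total.

*Small values.* Let $E:=\{g'\le1/N\}$ and $\chi:=\mathbf 1_\Omega\, B\,(N[g'])^{-2}$. Integrating the bound $\mu(g'\le t)\le Ckt$ gives $\mathbb E\chi\le CBk/N\le\varepsilon/10$, so $\chi\in\mathcal F$. Since $\chi=B$ on $E\cap\Omega$, Lemma D.1 shows that both the true and the empirical measure of $E\cup\Omega^c$ are at most $\varepsilon/(5B)$.

*Remaining values.* Let $\tilde g:=\min_i\big(g_i\min(1,N^2/\sigma_i)\big)$ and $f:=\mathbf 1_\Omega\,\varphi([\tilde g])/\ell$. Outside $E$, every rescaled piece exceeds $N\ge T$, and $g>1/N$. Hence $f=\varphi(\min(g,T))/\ell$ outside $E\cup\Omega^c$.

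Both of these functions take values in $[0,B]$. So their true means differ by at most $\varepsilon/5$, and so do their empirical means. In particular $\mathbb Ef\le2$, so $f\in\mathcal F$ and $|\mathbb E_Nf-\mathbb Ef|\le\varepsilon/10$.

The total relative error is at most $3\varepsilon/5+\varepsilon/10<\varepsilon$. □

## E Lower bound for every convex body

The family of weighted hyper-planes is invariant under invertible affine maps, so we may assume that $\mu$ is isotropic. In this section, a query is a minimum of at most $k$ absolute values of affine functions. Constant functions are allowed, by taking limits. For a function $F$, write
$$\Delta(F):=\sum_{p\in S}u_pF(p)-\int F\,d\mu .$$

### E.1 Concentrating the loss on a slab

Put $h:=K_1k^{-r}$, where the constant $K_1\ge1$ is fixed in Lemma E.2. The range where Fact B.3 bounds the density of $x_1$ from below contains $c/h$ disjoint closed intervals of length $h$. Choose one of them, $I$, such that the *slab* $\{x_1\in I\}$ contains
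$$n'\le Ch|S|\tag{3}$$
points of $S$.

**Lemma E.1.** *There is a query $f_0\le1$ with at most $k/4$ pieces that depends only on $x_1$, equals 1 on the slab, and satisfies*
$$\int_{\mathbb R\setminus I}f_0(t)^re^{-c|t|}\,dt\le Ck^{-r}=Ch/K_1 ,$$
*where $c$ is the constant of Fact B.3.*

*Proof.* Let $m:=\lfloor k/10\rfloor$ and $s_i:=\big(i/(m+1-i)\big)^4$ for $1\le i\le m$. For each of the two numbers $t$ at distance $s_i$ from $I$, take the piece $|x_1-t|/s_i$. These pieces are at least 1 on the slab. Let $f_0$ be the minimum of all of them and of the constant 1.

At distance $s\in[s_i,s_{i+1}]$ from $I$,
$$f_0\le\ln\frac{s_{i+1}}{s_i}\le\frac4i+\frac4{m-i}\le\frac Cm\big(s^{-1/4}+s^{1/4}\big),$$
where the last inequality follows from $\frac{m+1}{i+1}\le1+s^{-1/4}$ and $\frac{m+1}{m+1-i}\le1+s^{1/4}$. The final bound also holds for $s<m^{-4}$ and for $s>m^4$, since it exceeds 1 there. Its $r$-th power is integrable against $e^{-cs}$ because $r\le2$. □

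In particular $\int f_0^r\,d\mu\le Ch$. The coreset property therefore gives
$$|\Delta(f^r)|\le C\varepsilon h\qquad\text{for every query }f\le f_0 .\tag{4}$$

**Lemma E.2.** *For suitable constants $c_1,K_1,K_2$, the points of $S$ in the slab satisfy the following.*

*(i) Their total weight is at least $c_1h$.*

*(ii) Any $d\lfloor k/2\rfloor$ or fewer of them have total weight at most $C\varepsilon h$.*

*(iii) If $d\ge2$, those with $\|p\|>K_2\sqrt d$ have total weight at most $c_1h/4$.*

*Proof.* (i) Add to $f_0$ the piece $2|x_1-t|/h$, where $t$ is the midpoint of $I$. The decrease of $f_0^r$ is supported on the slab, is at most 1, and has integral at least $ch$. Apply (4) to both queries. The resulting $c_1$ does not depend on $K_1$.

(ii) Cover the points by $\lfloor k/2\rfloor$ hyper-planes, add these to $f_0$, and let their weights tend to infinity. The integral tends to its original value, while the covered points contribute zero. Apply (4).

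(iii) Let $a\sim N(0,I_d/d)$ and $f:=\min(f_0,|\langle a,x\rangle|/K_2)$. Each point in question has $f(p)=1$ with probability at least $0.3$. Lemma E.1 and Fact B.3, applied in a plane containing $e_1$ and $a$, give
$$\mathbb E_a\int f^r d\mu\le Ch/K_1+Ch/K_2 .$$
By (4), the claim follows for large $K_1,K_2$ and small $\varepsilon$. □

**Proof of Theorem 2.6(i).** Apply Claim (ii) of the lemma to the heaviest points of the slab, and compare with Claim (i). This gives $n'\ge c\,dk/\varepsilon$. Now use (3). □

### E.2 Adding one hyper-plane

From now on $d\ge20\Lambda$. Put $\gamma:=\beta/k$, where the small constant $\beta$ is fixed in Section E.3. Constants in the next lemma may depend on $\beta$. Given a query $f\le f_0$, define
$$\psi_x(t):=\big(f(x)^r-|t/\gamma|^r\big)_+,\qquad B_{a,b}(x):=\psi_x(\langle a,x\rangle-b).$$
Thus $B_{a,b}$ is the decrease of $f^r$ caused by adding the piece $|\langle a,x\rangle-b|/\gamma$. Write $a'$ for the component of $a$ orthogonal to $e_1$.

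**Lemma E.3.** *Suppose that $f\le f_0$ has at most $k/2$ pieces and that $\int(f_0^r-f^r)\,d\mu\le c_1h/16$. Then*
$$D^*:=\sup_{\|a'\|\ge1,\ b\in\mathbb R}\Delta(B_{a,b})\ \ge\ c\,h\sqrt{\frac{d}{k\,n'\Lambda^{3/2}}}-\frac{C\varepsilon h}{k}.$$

*Proof.* Note that $D^*\ge0$, by letting $b\to\infty$.

By (4), $\sum_pu_p(f_0^r-f^r)(p)\le c_1h/8$. So the points of the slab with $f(p)<1/2$ have weight at most $c_1h/4$. Let $S_1$ be the set of points of $S$ in the slab with $f(p)\ge1/2$ and $\|p\|\le K_2\sqrt d$. By Lemma E.2, $S_1$ has weight at least $c_1h/4$ even after any $d$ of its points are deleted. The Cauchy–Schwarz inequality gives
$$\sum_{p\in S_1\setminus J}u_p^2\ge ch^2/n'\qquad\text{whenever }|J|\le d.\tag{5}$$

**Step 1: averages over $b$ have small error.** Fix $a$ and $b_0$. The functions $B_{a,b}$ with $b\in b_0+2\gamma\mathbb Z$ are positive on disjoint sets. Any $\lfloor k/2\rfloor$ of the corresponding pieces can be added to $f$ together, and their effects add up. Split them by the sign of $\Delta(B_{a,b})$ and apply (4). This shows that the sum of $|\Delta(B_{a,b})|$ over any $\lfloor k/2\rfloor$ such values of $b$ is at most $C\varepsilon h$.

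A unit interval contains at most $Ck$ of these values. Integrating over $b_0\in[0,2\gamma]$ gives
$$\int_t^{t+1}|\Delta(B_{a,b})|\,db\le C\varepsilon h/k\qquad\text{for all }a\text{ and }t.\tag{6}$$

**Step 2: removing low frequencies.** We use the convention $\hat F(\xi)=\int F(t)e^{-i\xi t}dt$. Let $\kappa_s$ be the Fejér probability density, for which $\hat\kappa_s(\xi)=(1-|\xi|/s)_+$. Define
$$\kappa:=\kappa_{1/\gamma}-2(1-\gamma)\kappa_2+(1-2\gamma)\kappa_1,\qquad H_x:=\kappa*\psi_x .$$
The piecewise linear function $\hat\kappa$ takes values in $[0,1]$. It vanishes unless $1\le|\xi|\le1/\gamma$, and it is at least $1/2$ when $2\le|\xi|\le1/(2\gamma)$.

The function $\psi_x$ is even, non-negative and supported on $[-\gamma,\gamma]$. Its integral lies between $\gamma f(x)^{r+1}$ and $2\gamma f(x)^{r+1}$. Since $\cos t\ge1/2$ on $[-1,1]$,
$$0\le\hat H_x(\xi)\le2\gamma f(x)^r\,\mathbf 1_{1\le|\xi|\le1/\gamma},\tag{7}$$
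$$\hat H_p(\xi)\ge c\gamma\qquad\text{for }p\in S_1\text{ and }2\le|\xi|\le1/(2\gamma).\tag{8}$$
Let
$$U(a):=\sum_{p\in S}u_pH_p(\langle a,p\rangle),\qquad V(a):=\int H_x(\langle a,x\rangle)\,d\mu(x).$$
Then $U(a)-V(a)=\int\kappa(b)\Delta(B_{a,b})\,db$. When $\|a'\|\ge1$, the term $\kappa_{1/\gamma}$ contributes at most $D^*$. The other two terms are bounded by $C/(1+b^2)$, so by (6) they contribute at most $C\varepsilon h/k$. Also, (7) gives $|H_x|\le f(x)^r$, and so $|U|\le Ch$. Therefore
$$U(a)_+\le D^*+C\varepsilon h/k+|V(a)|+Ch\,\mathbf 1_{\|a'\|<1}.\tag{9}$$

Now draw $a\sim N(0,R^2I_d/d)$, where $R^2:=C_2\Lambda$ for a large constant $C_2$. For any points $x^1,\dots,x^m$, Fourier inversion gives
$$\mathbb E\prod_{i=1}^mH_{x^i}(\langle a,x^i\rangle)=\frac1{(2\pi)^m}\int\prod_i\hat H_{x^i}(\xi_i)\,\exp\Big(-\frac{R^2}{2d}\Big\|\sum_i\xi_ix^i\Big\|^2\Big)d\xi\ \ge0.\tag{10}$$
Put $q:=\lfloor d/(20\Lambda)\rfloor\ge1$. We compare the $L_{2q+1}$ norms of the two sides of (9).

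**Step 3: the continuous part is negligible.** Let $m:=2q+2\le d/(5\Lambda)$. Integrate (10) over independent $x^i\sim\mu$. Since $2\gamma\cdot(2/\gamma)\le2\pi$, (7) gives
$$\mathbb EV^m\le\sup_{|\xi_1|,\dots,|\xi_m|\ge1}\mathbb E\exp\big(-R^2\|Y\|^2/(2d)\big),\qquad Y:=\sum_i\xi_ix^i .$$
The vector $Y$ is log-concave with covariance at least $mI_d$. By Fact B.2, $\Pr(\|Y\|^2\le cmd)\le e^{-d}$. Hence
$$\|V\|_m\le e^{-d/m}+e^{-cR^2}\le2e^{-5\Lambda}\le2\varepsilon h/k,$$
where we used $h\ge k^{-2}$. Fact B.2 also gives $\Pr(\|a'\|<1)\le(C/R)^{d-1}\le e^{-d}$. So (9) yields
$$\|U_+\|_{2q+1}\le D^*+C\varepsilon h/k.\tag{11}$$

**Step 4: the discrete part is large.** For $p\in S_1$, the Fourier transform of $H_p^2$ is $\hat H_p*\hat H_p/(2\pi)$. It is non-negative, and by (8) it is at least $c\gamma$ on $[-1,1]$.

Take $p_1,\dots,p_q\in S_1$. Write formula (10) for the functions $H_{p_i}^2$, and restrict the integral to the cube $|\xi_i|\le1/R$. The cross terms of $\|\sum_i\xi_ip_i\|^2$ average to zero on this cube. So the exponent has average at least $-qK_2^2/2$, and Jensen's inequality gives
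$$\mathbb E\prod_{i=1}^qH_{p_i}(\langle a,p_i\rangle)^2\ge(c\gamma/R)^q .$$

Expand $\mathbb EU^{2q}$. All terms are non-negative, by (10) and because $u_p\ge0$. Keep only those in which $q$ distinct points of $S_1$ appear twice each. There are $(2q-1)!!\ge(q/e)^q$ pairings of the positions. For each pairing, choose the points one after another and apply (5). This gives
$$\mathbb EU^{2q}\ge\Big(\frac{c\,q\,\gamma h^2}{R\,n'}\Big)^q .$$
The same positivity gives $\mathbb EU^{2q+1}\ge0$, that is, $\mathbb EU_+^{2q+1}\ge\frac12\mathbb E|U|^{2q+1}$. Consequently
$$\|U_+\|_{2q+1}\ge\tfrac12\|U\|_{2q}\ge c\,h\sqrt{\frac{d}{k\,n'\Lambda^{3/2}}}.$$
Together with (11), this proves the lemma. □

### E.3 Accumulating the error

**Proof of Theorem 2.6(ii).** Let $f\le f_0$ and $\|a'\|\ge1$. Lemma E.1 and Fact B.3, applied in the plane spanned by $e_1$ and $a'$, give
$$\int B_{a,b}\,d\mu\le\int f_0^r\,\mathbf 1_{|\langle a,x\rangle-b|\le\gamma}\,d\mu\le C\gamma h,$$
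where $C$ does not depend on $\beta$. Fix $\beta$ so that $k/4$ such decreases sum to at most $c_1h/16$.

Starting from $f_0$, we can then apply Lemma E.3 $\lfloor k/4\rfloor$ times. Each time we add a piece that attains $D^*$ up to $\varepsilon h/k$. The errors telescope, so the final query $f$ satisfies
$$\lfloor k/4\rfloor\Big(c\,h\sqrt{\frac{d}{k\,n'\Lambda^{3/2}}}-\frac{C\varepsilon h}k\Big)\le\Delta(f_0^r)-\Delta(f^r)\le C\varepsilon h,$$
where the last inequality is (4). Hence $n'\ge c\,dk/(\varepsilon^2\Lambda^{3/2})$, and (3) completes the proof. □

**Proof of Corollary 2.7.** For the upper bound, take the union of $n$ coresets, one for each shape. They exist by Theorem 2.4 with $\delta=1/10$.

For the lower bound, place all shapes in $\mathbb R^j\subset\mathbb R^{j+1}\subseteq\mathbb R^d$. Let $\ell$ be an affine function on $\mathbb R^j$ with $\|\nabla\ell\|\le1$. Then $|\ell(x)|$ is the distance from $(x,0)$ to the $j$-flat
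$$\big\{(x,t):\ell(x)+t\sqrt{1-\|\nabla\ell\|^2}=0\big\}.$$
Since $t^r$ is homogeneous, a coreset inside $\mathbb R^j$ for unweighted $j$-flats is thus a coreset for the weighted hyper-planes of $\mathbb R^j$.

Let $K$ be a cube in $\mathbb R^{j-2}$. For an integer $M\ge2$, take the uniform probability measures on $K_i:=\{(M^i,M^{-i})\}\times K$, for $1\le i\le n$. Suppose that for every $M$ their sum has a coreset of at most $m$ points of its support. The constant query bounds the total weight by $2n$. So along a subsequence $M\to\infty$, each coreset point keeps its index $i$, and its weight and its position in $K$ converge.

Let $f$ be a query on $\mathbb R^{j-2}$ with $k-2$ pieces, scaled so that $f\le1$ on $K$. The query
$$\min\big(f,\ M^{-i}|x_1|,\ M^i|x_2|\big)$$
equals $f$ on $K_i$ and is at most $1/M$ on the other shapes. Hence, for each $i$, the limit points with index $i$ form an $\varepsilon$-coreset of $K$ for $k-2$ weighted hyper-planes. Summing Theorem 2.6(ii) over $i$ gives the required bound on $m$. □

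## F Analysis of Algorithm 2

By definition, $\rho_k(\lambda)^2$ is non-decreasing in each $\lambda_i$ and homogeneous of degree one. For $\lambda\ne0$, let
$$P(t):=\prod_i\max(1,\sqrt{\lambda_i}/t),$$
and let $s\le\max_i\sqrt{\lambda_i}$ solve $P(s)=k$. Reverse water-filling (Cover & Thomas, 2006, Section 10.3) gives
$$\rho_k(\lambda)^2=\sum_i\min(\lambda_i,s^2).$$
In both lemmas below, $Y$ is log-concave with covariance eigenvalues $\lambda\neq0$, and $\rho:=\rho_k(\lambda)$. We center $Y$ and work in an eigenbasis.

**Lemma F.1.** *Every ball of radius $c\rho$ contains $Y$ with probability at most $1/(2k)$.*

*Proof.* Make each index with $\lambda_i\ge s^2$ a block by itself. Group the other indices greedily into blocks whose sums lie in $[s^2,2s^2)$, discarding a remainder of sum less than $s^2$. If there are $m\ge1$ blocks in total, then $\rho^2\le3ms^2$.

Let the linear map $\Gamma$ into $\mathbb R^m$ sum the coordinates of each block with independent random signs, as in Charikar et al. (2002). For every choice of signs, the covariance of $\Gamma Y$ is diagonal, with determinant at least $k^2s^{2m}$. For every $x$ we have $\mathbb E\|\Gamma x\|^2\le\|x\|^2$, so $\|\Gamma x\|\le\sqrt2\|x\|$ with probability at least $1/2$. By Fact B.2, every $p$ and $t$ satisfy
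$$\Pr(\|Y-p\|\le t)\le2\max_\Gamma\Pr\big(\|\Gamma Y-\Gamma p\|\le\sqrt2\,t\big)\le\frac2k\Big(\frac{Ct}{s\sqrt m}\Big)^m .$$
Take $t=c\rho$. □

**Lemma F.2.** *There is a set $X$ of at most $k$ points with $\mathbb E\operatorname{dist}(Y,X)^2\le C\rho^2$.*

*Proof.* For $l\ge1$, put $s_l:=6\cdot2^ls$ and $R_l:=6\cdot2^l\rho$. Let $W_l$ be spanned by the $m_l$ eigenvectors with $\lambda_i\ge s_l^2$. Then
$$m_ls_l^2+\sum_{\lambda_i<s_l^2}\lambda_i\le R_l^2 .$$
Let $E_l:=\{x\in W_l:\sum_ix_i^2/\lambda_i\le m_l\}$. If $m_l\ge1$, this ellipsoid contains the ball of $W_l$ of radius $s_l\sqrt{m_l}\le R_l$. By the usual volume argument, it is covered by at most $3^{m_l}P(s_l)$ balls of that radius. This number is at most $k2^{-l-1}$, because $k=P(s)\ge(6\cdot2^l)^{m_l}P(s_l)$.

Let $X$ consist of the origin and, for each $l$ with $m_l\ge1$, the centers of these balls multiplied by $2^l$. Then $|X|\le\lfloor1+k/2\rfloor\le k$.

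Fix any $l\ge1$. By Fact B.1, with probability at least $1-Ce^{-c2^l}$, the projection of $Y$ onto $W_l$ lies in $2^lE_l$ and the rest of $Y$ has norm at most $2^lR_l$. In that case $\operatorname{dist}(Y,X)\le12\cdot4^l\rho$. Summing these tail bounds over $l$ proves the lemma. □

**Proof of Theorem 2.5.** Here $\rho=\rho_k(\lambda_{j+1},\dots,\lambda_d)$.

*Claim (i).* The case $\rho=0$ is trivial. Otherwise, project $\mu$ along any $j$-flat $F$. By Cauchy interlacing, the covariance eigenvalues of the projection dominate $\lambda_{j+1},\dots,\lambda_d$. Lemma F.1 and the monotonicity of $\rho_k$ give $\mu(\operatorname{dist}(\cdot,F)\le c\rho)\le1/(2k)$. So any $k$ flats leave half of the mass at distance more than $c\rho$. Their loss is at least $\frac12\varphi(c\rho)\ge\frac12c^2\varphi(\rho)$.

*Claim (ii).* Assume the event of Theorem 2.4. The queries $|\langle a,x\rangle-b|$, minimized over $b$, show that the covariance matrices of $S$ and $\mu$ agree up to a factor of 2 in the semi-definite order. So the projection of $\mu$ onto $W^\perp$ has covariance eigenvalues at most $4\lambda_{j+1},\dots,4\lambda_d$.

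By Lemma F.2, some $k$ translates of $W$ have mean squared distance at most $C\rho^2$; this is trivial when $\rho=0$. The coreset property transfers this bound to $S$. Line 3 loses a constant factor, and the coreset property transfers the result back to $\mu$. Hence the distance $g$ to the returned flats satisfies $\mathbb Eg^2\le C\rho^2$.

If $\rho=0$, the loss is $\varphi(0)$. Otherwise, every 2-log-Lipschitz $\varphi$ satisfies
$$\mathbb E\varphi(g)\le\varphi(\rho)\big(1+\mathbb Eg^2/\rho^2\big)\le C\varphi(\rho).$$

*Claim (iii).* The sample has size $O(dk^3\ln^6(dk/\delta))$. Apart from the eigendecomposition, each line of Algorithm 2 takes time polynomial in this size. □
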